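\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Phase transition in the spiked random tensor with Rademacher prior and arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection and recovery of a Rademacher spike in a symmetric random $p$-tensor, $p\geq 3$. For Gaussian noise, Chen \cite{Chen} proved that both problems have the same sharp threshold $\beta_p$. We determine the threshold for every noise. The entries may pass through any memoryless channel, which may depend on the dimension and need not be smooth, sparse or symmetric. Below an explicit critical value of the signal-to-noise ratio, the tensor is polynomially close in total variation to a tensor with independent entries, and weak recovery has exponentially small probability. Above it, the tensor can be distinguished from every tensor with i.i.d.\ entries, and weak recovery is possible. The critical value is not universal. It lies between the satisfiability threshold of random $p$-XORSAT and the Gaussian value, and it converges to the latter if and only if a Lindeberg condition holds. For Gaussian noise we also find the exact order of the total variation distance at every $\beta<\beta_p$.
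\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

In the spiked tensor model one sees a noisy copy of a rank-one tensor $u^{\otimes p}$. The question is how strong the signal must be before its presence can be detected, or before a vector correlated with $u$ can be found. For $p\geq3$ and Gaussian noise, the first bounds were obtained in \cite{MR,MRZ} and were sharpened by Perry, Wein, and Bandeira \cite{PWB}. Lesieur et al.\ \cite{LMLKZ} located the recovery threshold for priors with i.i.d.\ coordinates. For the Rademacher prior, Chen \cite{Chen} proved that detection has the same threshold $\beta_p$ in a strong sense: the total variation distance between the spiked and unspiked tensors tends to $0$ below $\beta_p$ and to $1$ above it. This was extended to bounded centered priors and several spikes by Chen, Handschy, and Lerman \cite{CHL}, and to the spherical prior by Jagannath, Lopatto, and Miolane \cite{JLM}.

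These detection theorems concern Gaussian noise. Two other families of noise have been studied. The first consists of smooth channels. For these, the leading order of the mutual information is that of the Gaussian channel with the same Fisher information, see \cite{LKZ,KXZ} and \cite[Section 3]{LMLKZ}. Such a statement does not by itself control the total variation distance. In a related direction, Sawhney and Sellke \cite{SS} showed that distinguishability above the Gaussian threshold of the spherical model persists under non-Gaussian noise. The second family consists of sparse models, in which $O(N)$ entries are seen through a fixed channel. Here Coja-Oghlan, Krzakala, Perkins, and Zdeborov\'a \cite{CKPZ} computed the mutual information and the threshold, and contiguity below the threshold was proved in \cite{CEJKK,CKM}. These works assume a convexity condition, which holds for symmetric channels. Many simple examples belong to neither family. One is additive noise with a Gamma density of shape at most $2$.

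In this paper we remove the assumption on the noise from Chen's theorem. To an arbitrary channel we attach a signal-to-noise ratio $\kappa$ and a probability measure $\nu$ on $[0,1]$, which we call its type. The type records how the information is divided between weak and decisive observations. We prove that detection and weak recovery have a common sharp threshold $\kappa_*(\nu)$, given by a variational formula. The Gaussian type is the unique maximizer of $\kappa_*$. The minimum of $\kappa_*$ is the satisfiability threshold of random $p$-XORSAT, and it is attained by additive exponential noise. The conclusion is stronger than that of \cite{Chen} in the Gaussian case as well. The rate $N^{-(p-2)/6}$ obtained there becomes $N^{-(p-2)/4}$ for even $p$ and $N^{-(p-2)/2}$ for odd $p$, and both new rates are optimal.

The proof in \cite{Chen} uses the Parisi formula and the Guerra--Talagrand bound for the unspiked model. We work under the spiked law instead. Reducing detection to a second moment over small overlaps is a familiar idea, see \cite{PWB,CEJKK}. We use a quantitative form of it, and we control large overlaps by revealing a few entries without noise. Everything then depends on the limit of the relative entropy. To compute it we exchange channels one entry at a time, as in the comparisons of Polyanskiy and Wu \cite{PW}. This reduces any symmetric channel to a sparse one, for which the formula is due to \cite{CKPZ}. For an asymmetric channel, the odd multi-overlaps enter the interpolation with no definite sign. We remove them by passing through a $p$-partite model, where they vanish by a gauge symmetry. This step needs concentration of the multi-overlaps, which was discovered in Bayesian models by Barbier and Panchenko \cite{BP}. We give a direct proof of the version we need.

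Among other related works, non-Gaussian spiked matrices are treated in \cite{PWBM}, and the existence of the limiting entropy in sparse models in \cite{AM}. For $p=2$, the lack of convexity in the symmetric two-community block model was overcome in \cite{YP} through the uniqueness of a fixed point. The use of an auxiliary graph ensemble with the same free energy appears in \cite{GMU}. For computational aspects of non-Gaussian spiked tensors, which we do not consider, see \cite{Kun,LBP,BH}.

Section \ref{sec2} contains the model and the main results. Section \ref{sec3} derives the phase transition from a formula for the free energy. That formula and the properties of the threshold are proved in Section \ref{sec4}. The computations for additive noise are in the Appendix.

\section{Main results}\label{sec2}

Fix $p\geq3$ and let $N\geq p$. The spike $u$ is uniform on $\Sigma_N=\{\pm1\}^N$. Write $R(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$ for the overlap. A symmetric tensor is indexed by the set $I_N$ of all $e=(i_1,\ldots,i_p)$ with $1\leq i_1\leq\cdots\leq i_p\leq N$. Let $E_N\subset I_N$ be the set of off-diagonal indices, those with distinct coordinates, and put
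$$n=|E_N|=\binom Np,\qquad \sigma_e=\sigma_{i_1}\cdots\sigma_{i_p}.$$
Measures on $[0,1]$ carry the weak topology, and $\mathcal M$ is the compact space of probability measures on $[0,1]$. We write $I(\cdot)$ for an indicator, and $K$ for constants that do not depend on $N$ and may change from line to line.

A \emph{channel} is a pair $(P^+,P^-)$ of probability measures on a measurable space. On input $\pm1$ it returns a sample from $P^\pm$. Set $Q=(P^++P^-)/2$ and define $\theta$, with values in $[-1,1]$, by $dP^\pm=(1\pm\theta)\,dQ$. Thus $\theta$ is the conditional mean of a uniform input given the output, and $\int\theta\,dQ=0$.

\begin{definition}
The \emph{strength} $s$ and the \emph{type} $\nu\in\mathcal M$ of a channel are defined by
$$s=\int\theta^2\,dQ,\qquad \nu(A)=\frac1s\int I(|\theta|\in A)\,\theta^2\,dQ.$$
If $s=0$ we set $\nu=\delta_0$.
\end{definition}

The spiked tensor $T=(T_e)_{e\in I_N}$ is obtained by sending each $u_e$ through a channel $(P_e^+,P_e^-)$, independently given $u$. The off-diagonal entries share one channel. It is arbitrary and may depend on $N$, and we denote its strength and type by $s_N$ and $\nu_N$. The other entries may use any channels of strength $s_e\leq s_N$. In particular they may use the same channel, or be left unobserved. The signal-to-noise ratio is
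$$\kappa_N=\frac{n s_N}{N}.$$
Let $\bar T$ be the tensor with independent entries of laws $Q_e=(P^+_e+P^-_e)/2$. It is what one sees when the entries of $u^{\otimes p}$ are replaced by independent signs.

\begin{definition}
As in \cite{Chen}, two sequences of random tensors are \emph{indistinguishable} if their total variation distance $d_{TV}$ tends to $0$, and \emph{distinguishable} if it tends to $1$. An \emph{estimator} is a $\Sigma_N$-valued function $\hat u$ of $T$ and of independent randomness. It achieves \emph{weak recovery} if $\p(|R(\hat u,u)|\geq c)\to1$ for some $c>0$.
\end{definition}

We now define the threshold. For $x\in[-1,1]$ and $z\in\mathbb R$, let
\begin{gather*}
\varphi(x)=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2=\sum_{k=2,4,\ldots}\frac{x^k}{k(k-1)},\\
\psi_z(x)=1-\sqrt{1-x^2}\cos(2z\artanh x),\qquad w(z)=\frac1{(1+4z^2)\cosh\pi z},
\end{gather*}
with $\psi_z(\pm1)=1$. For a finite measure $\mu$ on $[0,1]$, set
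$$h_\mu(x)=\int\frac{\varphi(rx)}{r^2}\,\mu(dr),\qquad \ell_{\mu,z}(x)=\int\frac{\psi_z(rx)}{r^2}\,\mu(dr).$$
At $r=0$ the integrands are given their limiting values $x^2/2$ and $(1+4z^2)x^2/2$. For $\alpha\in\mathcal M$, let $M_j$ be a product of $j$ independent samples from $\alpha$, and define
\begin{equation}\label{bethe}
\mathcal B(\mu,\alpha)=\int_{\mathbb R}\Bigl(e^{-p\e\ell_{\mu,z}(M_{p-1})}-1\Bigr)w(z)\,dz+p\,\e h_\mu(M_{p-1})-(p-1)\,\e h_\mu(M_p).
\end{equation}
This is the Bethe functional, written in a form that makes sense for every type. Finally, put
$$F(\mu)=\sup_{\alpha\in\mathcal M}\mathcal B(\mu,\alpha),\qquad \kappa_*(\nu)=\sup\{\kappa\geq0:F(\kappa\nu)=0\},$$
and let $\gamma_p=(p-2)/4$ for even $p$ and $\gamma_p=(p-2)/2$ for odd $p$.

\begin{theorem}\label{main}
Let $p\geq3$. The following statements hold for every sequence of channels.
\begin{itemize}
\item[$(i)$] If $\limsup_N\kappa_N/\kappa_*(\nu_N)<1$, then
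$$d_{TV}(T,\bar T)\leq KN^{-\gamma_p}.$$
Moreover, for every $c>0$ there is $K$ such that $\p(|R(\hat u,u)|\geq c)\leq Ke^{-N/K}$ for all estimators $\hat u$.
\item[$(ii)$] If $\liminf_N\kappa_N/\kappa_*(\nu_N)>1$, then $d_{TV}(T,W)\to1$ for every sequence of tensors $W$ with i.i.d.\ off-diagonal entries, and in particular for $W=\bar T$. Moreover, there is an estimator with $\p\bigl(|R(\hat u,u)|\geq3^{-1/(p-2)}\bigr)\to1$.
\end{itemize}
\end{theorem}

The overlap in $(ii)$ does not shrink near the threshold, so the transition is discontinuous for every noise. The theorem makes no claim when $\kappa_N/\kappa_*(\nu_N)\to1$.

Part $(i)$ also settles the test against any other null tensor $W$ with independent entries, since it gives
\begin{equation}\label{othernull}
d_{TV}(T,W)=d_{TV}(\bar T,W)+O(N^{-\gamma_p}).
\end{equation}
The right side compares two product measures. So below the threshold, $T$ and $W$ are indistinguishable if and only if the squared Hellinger distances between $\bar T_e$ and $W_e$ have sum $o(1)$.

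Our second result describes the threshold. We recall two constants. In the \emph{Gaussian model}, $W$ is the average over the $p!$ permutations of the indices of a tensor with i.i.d.\ $N(0,2/N)$ entries, and $T=W+\beta N^{-p/2}u^{\otimes p}$. By \cite[Theorem 1]{Chen}, these two tensors are indistinguishable for $\beta<\beta_p$ and distinguishable for $\beta>\beta_p$, where $\beta_p$ is the critical inverse temperature of the Ising pure $p$-spin model. Next, $c_p$ denotes the $p$-XORSAT threshold \cite{DM,DGMMPR,PS}. A random system of $\lfloor cN\rfloor$ linear equations over $\mathbb F_2$, each involving $p$ out of $N$ variables, is solvable with probability tending to $1$ if $c<c_p$, and to $0$ if $c>c_p$.

\begin{theorem}\label{extremal}
The function $\kappa_*$ is continuous on $\mathcal M$, and
$$c_p=\kappa_*(\delta_1)\leq\kappa_*(\nu)\leq\kappa_*(\delta_0)=\frac{\beta_p^2}2.$$
The second inequality is strict unless $\nu=\delta_0$. Consequently, if $s_N>0$, then $\kappa_*(\nu_N)\to\beta_p^2/2$ if and only if the off-diagonal channels satisfy the Lindeberg condition
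$$\lim_{N\to\infty}\frac1{s_N}\int I(|\theta|>\eps)\,\theta^2\,dQ=0\quad\text{for all }\eps>0.$$
\end{theorem}

The known numerical values of the two constants \cite{DGMMPR,Chen} give the range of the threshold:
$$
\begin{array}{c|cccc}
p&3&4&5&6\\ \hline
\min\kappa_*&0.918&0.977&0.992&0.997\\
\max\kappa_*&1.18&1.31&1.36&1.37
\end{array}
$$

We illustrate the theorems with additive noise. For $0<a<2$, let $g_\pm(x)=(x\mp1)^{a-1}I(x>\pm1)/\Gamma(a)$. Define $J_a>0$ and $\nu^{(a)}\in\mathcal M$ by requiring, for all continuous $\phi$,
\begin{equation}\label{gammatype}
J_a\int\phi\,d\nu^{(a)}=\int_{-1}^\infty\phi\Bigl(\frac{|g_+-g_-|}{g_++g_-}\Bigr)\frac{(g_+-g_-)^2}{2(g_++g_-)}\,dx.
\end{equation}

\begin{corollary}\label{additive}
Let $T_e=W_e+t\lambda_Nu_e$, where $t>0$ is fixed and the $W_e$, $e\in I_N$, are i.i.d.\ with density $f$. In each case below, the conclusions of Theorem \ref{main}$(i)$ hold for $t<1$, and those of Theorem \ref{main}$(ii)$ hold for $t>1$.
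\begin{itemize}
\item[$(a)$] $\sqrt f$ is absolutely continuous, $J=4\int((\sqrt f)')^2<\infty$, and $\lambda_N^2=\dfrac{p!\,\beta_p^2}{2JN^{p-1}}$.
\item[$(b)$] $f(x)=xe^{-x}I(x>0)$ and $\lambda_N^2=\dfrac{p!\,\beta_p^2}{(p-1)N^{p-1}\log N}$.
\item[$(c)$] $f(x)=x^{a-1}e^{-x}I(x>0)/\Gamma(a)$ with $0<a<2$, and $\lambda_N^a=\dfrac{p!\,\kappa_*(\nu^{(a)})}{J_aN^{p-1}}$. For exponential noise this reads $\lambda_N=p!\,c_pN^{1-p}$.
\end{itemize}
\end{corollary}

Suppose that in case $(a)$ the density is $C^2$ and $\sup_{|y|\leq1}|f''(x+y)|/f(x)$ is square integrable under $f$, as it is for logistic or Cauchy noise. By Taylor's formula, the Hellinger sum below \eqref{othernull} is then $O(N^p\lambda_N^4)=o(1)$. So for $t<1$ the tensor $T$ is also indistinguishable from the pure noise $W$. This cannot hold for every noise, which is why Theorem \ref{main}$(i)$ is stated with $\bar T$. With exponential noise, for example, $T$ has negative entries and $W$ has none.

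\begin{corollary}\label{gauss}
In the Gaussian model with $0<\beta<\beta_p$,
$$K^{-1}N^{-\gamma_p}\leq d_{TV}(W,T)\leq KN^{-\gamma_p}.$$
In particular, the exponent in Theorem \ref{main}$(i)$ cannot be improved.
\end{corollary}

\section{Proof of Theorem \ref{main}}\label{sec3}

Write $\theta_e$ for the value of $\theta$ at $T_e$, and $\e_\sigma$ for the uniform average over $\sigma\in\Sigma_N$. Set
$$Z=\e_\sigma\prod_{e\in I_N}(1+\theta_e\sigma_e),\qquad Z^\circ=\e_\sigma\prod_{e\in E_N}(1+\theta_e\sigma_e).$$
Then $Z$ is the density of the law of $T$ with respect to that of $\bar T$, and $Z^\circ$ is the corresponding density for the off-diagonal entries. Expectations refer to the joint law of $(u,T)$, and $\la\cdot\ra$ is the average over independent samples $\sigma,\sigma^1,\sigma^2,\ldots$ from the law of $u$ given $T$.

We use two results from Section \ref{sec4}. Theorem \ref{free} says that $N^{-1}\log Z^\circ$ concentrates at $F(\kappa_N\nu_N)$. Proposition \ref{basic} lists elementary properties of $F$ and $\kappa_*$, including $1/2\leq\kappa_*\leq2\log2<7/5$.

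\subsection{Total variation distance}

For $\eps>0$, split $Z=Z_{<\eps}+Z_{\geq\eps}$ according to whether $|R(\sigma,u)|<\eps$ or not, and split $Z^\circ$ in the same way. Given $T$, the spike is itself a sample from the posterior. Hence
$$\Delta_\eps:=\e\frac{Z_{\geq\eps}}Z=\e\bigl\la I(|R(\sigma^1,\sigma^2)|\geq\eps)\bigr\ra.$$

\begin{lemma}\label{tv}
For every $\eps>0$, $\;d_{TV}(T,\bar T)\leq(\e Z_{<\eps}-1+2\Delta_\eps)^{1/2}+\Delta_\eps$.
\end{lemma}

\begin{proof}
Let $v=Z_{\geq\eps}/Z$ and $Y=Z_{<\eps}^{1/2}-Z^{-1/2}$. Since $\e Z^{-1}\leq1$ and $\sqrt{1-v}\geq1-v$,
$$\e Y^2=\e Z_{<\eps}+\e Z^{-1}-2\e\sqrt{1-v}\leq\e Z_{<\eps}-1+2\Delta_\eps.$$
If $Z\geq1$, then $|Y|=\sqrt Z\,|\sqrt{1-v}-Z^{-1}|\geq1-Z^{-1}-v$. Therefore $d_{TV}(T,\bar T)=\e(1-Z^{-1})_+\leq\e|Y|+\e v$.
\end{proof}

\begin{lemma}\label{second}
Suppose that $\kappa_N\leq7/5$, and let $\eps_0=3^{-1/(p-2)}$. Then
$$\e Z_{<\eps_0}\leq K,\qquad \e Z_{<1/6}\leq1+KN^{-2\gamma_p}.$$
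\end{lemma}

\begin{proof}
Let $\tau$ be uniform on $\Sigma_N$, and put $\bar\tau=N^{-1}\sum_i\tau_i$ and $X=\sum_{e\in I_N}s_e\tau_e$, where $s_e=s_N$ on $E_N$. As $\e[\theta_e\mid u]=s_eu_e$, the substitution $\tau_i=\sigma_iu_i$ gives
\begin{equation}\label{moment}
\e Z_{<\eps}=\e\Bigl[\prod_{e\in I_N}(1+s_e\tau_e);|\bar\tau|<\eps\Bigr]\leq\e\bigl[e^X;|\bar\tau|<\eps\bigr].
\end{equation}
Comparing sampling with and without replacement shows that
\begin{equation}\label{sampling}
\Bigl|\frac1n\sum_{e\in E_N}\tau_e-\bar\tau^p\Bigr|\leq\frac{p^2}N.
\end{equation}
There are $O(N^{p-1})$ indices outside $E_N$, and $s_N=O(N^{1-p})$. This gives the first bound below, and the second is the standard sub-Gaussian estimate:
\begin{equation}\label{subg}
|X|\leq\kappa_NN|\bar\tau|^p+K,\qquad \e e^{cN\bar\tau^2}\leq(1-2c)^{-1/2}\quad(0\leq c<1/2).
\end{equation}
Taking $c=7/15$, we find that $\e[e^{X};|\bar\tau|<\eps_0]$ and $\e[e^{2|X|};|\bar\tau|<1/6]$ are bounded. The first claim follows.

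Write $X=\sum_Ax_A\prod_{i\in A}\tau_i$. Here $x_A$ is the sum of $s_e$ over those $e$ whose set of coordinates of odd multiplicity is $A$. So $x_A=0$ unless $p-|A|$ is even and nonnegative, and then $x_A\leq N^{(p-|A|)/2}s_N$. It follows that $\e X=0$ for odd $p$, that $\e X\leq KN^{1-p/2}$ for even $p$, and that $\e X^2\leq KN^{2-p}$. Bonami's inequality for polynomials of degree $p$ \cite[Chapter 9]{OD} gives $\e X^4\leq9^p(\e X^2)^2$. Using $e^x\leq1+x+x^2e^{|x|}$ and the Cauchy--Schwarz inequality,
$$\e\bigl[e^X;|\bar\tau|<1/6\bigr]\leq1+\e X+KN\,\p(|\bar\tau|\geq1/6)+K(\e X^4)^{1/2}\leq1+KN^{-2\gamma_p}.$$
This proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}$(i)$}

The main step is an exponential bound on the overlap in the whole subcritical regime.

\begin{lemma}\label{overlap}
If $\limsup_N\kappa_N/\kappa_*(\nu_N)<1$, then for every $\eps\in(0,1)$ there is $K$ such that $\Delta_\eps\leq Ke^{-N/K}$.
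\end{lemma}

\begin{proof}
We may take $N$ large and fix $\delta>0$ with $\kappa_N+2\delta\leq\kappa_*(\nu_N)$. Put $b_0=\eps^p/2$ and $\eta=\delta b_0^2/22$. Call an event negligible if its probability is at most $Ke^{-N/K}$. Let $\tilde\theta_e$ be the point of $[-1+\eta,1-\eta]$ nearest to $\theta_e$. For $b=\pm b_0$, define
$$G_b=\log\e_\sigma\Bigl[e^{b\delta NR(\sigma,u)^p}\prod_{e\in E_N}(1+\tilde\theta_e\sigma_e)\Bigr].$$

\smallskip\noindent{\bf Step 1: The mean of $G_b$.}
Let $\rho=\delta N/n$. Independently for $e\in E_N$, let $y_e=u_e$ with probability $\rho$, and $y_e=0$ otherwise. The pair $(T_e,y_e)$ is the output of a channel, whose function $\theta$ equals $y_e$ if $y_e\neq0$ and $\theta_e$ otherwise. The product of its signal-to-noise ratio and its type is $\mu_N^+=(1-\rho)\kappa_N\nu_N+\delta\,\delta_1$. By \eqref{hbounds} we have $h_{\delta_1}\leq2h_{\nu_N}$, and so $h_{\mu^+_N}\leq\kappa_*(\nu_N)h_{\nu_N}$. Proposition \ref{basic} gives $F(\mu_N^+)=0$. By Theorem \ref{free}, the density $Z^+$ of the enlarged data with respect to its product null law satisfies $\e\log Z^+=o(N)$.

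Consider the statistic
$$S=\e_\sigma\prod_{e\in E_N}(1+\tilde\theta_e\sigma_e)(1+by_e\sigma_e).$$
Let $\bar\e$ be the expectation under that null law. Then $\bar\e y_e=0$, and
$$|\bar\e\tilde\theta_e|\leq\eta\,Q(|\theta|>1/2)\leq4\eta s_N,\qquad |\bar\e\tilde\theta_ey_e|=\rho\int\tilde\theta\theta\,dQ\leq\rho s_N.$$
Hence $\log\bar\e S\leq(4\eta+\rho)\kappa_NN$. By Jensen's inequality,
$$\e\log S\leq\e\log Z^++\log\e(S/Z^+)\leq\e\log Z^++\log\bar\e S\leq6\eta N+o(N).$$
On the other hand, $\log S$ is a convex increasing function of the numbers $\sum_e\log(1+by_e\sigma_e)$, $\sigma\in\Sigma_N$. By \eqref{sampling}, their conditional means given $(u,T)$ satisfy
$$\rho\sum_{e\in E_N}\log(1+bu_e\sigma_e)\geq\delta N\bigl(bR(\sigma,u)^p-b^2\bigr)-\delta p^2.$$
A second use of Jensen's inequality yields $\e G_b\leq(\delta b_0^2+6\eta)N+o(N)$.

\smallskip\noindent{\bf Step 2: Concentration.}
Given $u$, the $\theta_e$ are independent, $|\theta_e|\leq1$ and $\e[\theta_e^2\mid u]\leq2s_N$. Also, $G_b$ is $\eta^{-1}$-Lipschitz in each $\theta_e$. So its Doob martingale has increments bounded by $2/\eta$, and their conditional variances sum to at most $2ns_N/\eta^2\leq3N/\eta^2$. By Freedman's inequality \cite{Fr}, the event $G_b>\e[G_b\mid u]+\eta N/3$ is negligible.

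Flipping one coordinate of $u$ changes $b\delta NR(\sigma,u)^p$ by at most $p\delta$. It also exchanges the laws $(1\pm\theta)\,dQ$ for $\binom{N-1}{p-1}$ entries. One such exchange moves the mean of an $\eta^{-1}$-Lipschitz function $g$ of $\theta$ by
$$2\Bigl|\int\theta\bigl(g(\theta)-g(0)\bigr)dQ\Bigr|\leq\frac{2s_N}\eta.$$
Thus $\e[G_b\mid u]$ changes by at most $p\delta+2p\kappa_N/\eta$. By the bounded differences inequality and Step 1, we have $G_b\leq(\delta b_0^2+7\eta)N$ outside a negligible event.

\smallskip\noindent{\bf Step 3: Conclusion.}
Let $L$ be the number of $e\in E_N$ with $|\theta_e|>1/2$. Given $u$, it is a sum of independent indicators with mean at most $8\kappa_NN\leq11.2N$. So $L\leq12N$ outside a negligible event. Note that
$$1+\theta_e\sigma_e\leq(1+\tilde\theta_e\sigma_e)\bigl(1+\eta I(|\theta_e|>1/2)\bigr).$$
If $|R(\sigma,u)|\geq\eps$, then $bR(\sigma,u)^p\geq2b_0^2$ for one of the two values of $b$. Therefore, outside a negligible event,
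$$Z^\circ_{\geq\eps}\leq e^{\eta L-2\delta b_0^2N}\bigl(e^{G_{b_0}}+e^{G_{-b_0}}\bigr)\leq2e^{(19\eta-\delta b_0^2)N}.$$
Given $u$ and the off-diagonal entries, the mean of $Z_{\geq\eps}$ is at most $Z^\circ_{\geq\eps}\prod_{e\notin E_N}(1+s_e)\leq KZ^\circ_{\geq\eps}$. Also $\e Z^{-1}\leq1$. By Markov's inequality, $Z_{\geq\eps}\leq e^{\eta N}Z^\circ_{\geq\eps}$ and $Z^{-1}\leq e^{\eta N}$ outside a negligible event. When all these bounds hold, $Z_{\geq\eps}/Z\leq2e^{-\eta N}$. Since this ratio never exceeds $1$, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}$(i)$: Indistinguishability]
For large $N$ we have $\kappa_N\leq7/5$. Apply Lemma \ref{tv} with $\eps=1/6$, and insert the bounds of Lemmas \ref{second} and \ref{overlap}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}$(i)$: Impossibility of weak recovery]
Let $0<c\leq1$ and $k=\lceil2/c^2\rceil$. Suppose that $R(\hat u,\sigma^j)\geq c$ for $j=1,\ldots,k$. By the Cauchy--Schwarz inequality,
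$$k^2c^2\leq\sum_{j,j'}R(\sigma^j,\sigma^{j'})\leq k+k^2\max_{j\neq j'}|R(\sigma^j,\sigma^{j'})|,$$
so the maximum is at least $c^2/2$. It follows that
$$\p\bigl(R(\hat u,u)\geq c\bigr)^k\leq\e\bigl\la I(R(\hat u,\sigma)\geq c)\bigr\ra^k\leq k^2\Delta_{c^2/2}.$$
The same bound holds for $-\hat u$, and Lemma \ref{overlap} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}$(ii)$}

We first discard some information. Delete the entries outside $E_N$, and replace each remaining entry by a new blank symbol, independently with probability $1-t_N$. This multiplies $\kappa_N$ by $t_N$ and preserves $\nu_N$. Applied to both $T$ and $W$, the operation cannot increase their distance, and it leaves the entries of $W$ i.i.d. We may therefore assume that $Z=Z^\circ$ and that
$$\kappa_N=(1+\delta)\kappa_*(\nu_N)\leq7/5$$
for a fixed small $\delta>0$. By Proposition \ref{basic}, the function $\nu\mapsto F((1+\delta)\kappa_*(\nu)\nu)$ is continuous and positive on the compact space $\mathcal M$. Theorem \ref{free} now gives $c>0$ such that
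\begin{equation}\label{large}
\p(Z\geq e^{cN})\to1.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{main}$(ii)$: Distinguishability]
Let $P^0$ be the law of an entry of $W$, and set
$$\phi=\frac{d(Q-P^0)}{d(Q+P^0)},\qquad \Lambda=\int\phi^2\,d(Q+P^0).$$
The signs $u_e$, $e\in E_N$, are uniform and pairwise independent. So the entries of $T$ are pairwise independent with law $Q$. The sums $\sum_e\phi(T_e)$ and $\sum_e\phi(W_e)$ thus have variances at most $n\Lambda$, and their means differ by $n\Lambda$. If $n\Lambda\geq\sqrt N$, Chebyshev's inequality gives $d_{TV}(T,W)\geq1-8/\sqrt N$.

Suppose that $n\Lambda<\sqrt N$. We have $1\leq2(1+\phi)+\phi^2$ and $(1+\phi)\,d(Q+P^0)=2\,dQ$. Hence $\int\theta^2d(Q+P^0)\leq4s_N+\Lambda$, and
$$n\Bigl|\int\theta\,dP^0\Bigr|=n\Bigl|\int\theta\phi\,d(Q+P^0)\Bigr|\leq n\sqrt{\Lambda(4s_N+\Lambda)}\leq KN^{3/4}.$$
So the statistic $Z$, evaluated at $W$, has mean at most $\exp(KN^{3/4})$. It exceeds $e^{cN}$ with probability at most $\exp(KN^{3/4}-cN)$. Together with \eqref{large}, the two cases show that $d_{TV}(T,W)\to1$.
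\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}$(ii)$: Possibility of weak recovery]
Let $\hat u$ be a sample from the posterior. By Lemma \ref{second} and \eqref{large},
$$\p\bigl(|R(\hat u,u)|<\eps_0\bigr)=\e\frac{Z_{<\eps_0}}Z\leq\p(Z<e^{cN})+Ke^{-cN}\to0,$$
as required.
\end{proof}

\section{The planted $p$-spin model}\label{sec4}

\subsection{The limiting free energy}

The density $Z^\circ$ is the partition function of a $p$-spin model with planted disorder. The main result of this section computes its free energy for all channels.

\begin{theorem}\label{free}
If $\sup_N\kappa_N<\infty$, then $\Var(\log Z^\circ)\leq KN$ and
$$\lim_{N\to\infty}\Bigl(\frac1N\e\log Z^\circ-F(\kappa_N\nu_N)\Bigr)=0.$$
\end{theorem}

Some facts follow directly from the definitions. The functions $\varphi(x)/x^2$ and $\psi_z(x)/x^2$ extend continuously to $[0,1]$ and are nonnegative. So $\mu\mapsto h_\mu(x)/x^2$ is continuous in the uniform norm, and $\mathcal B$ is jointly continuous by dominated convergence. Since $\mathcal M$ is compact, $F$ is continuous and the supremum defining it is attained. Also $F(\mu)\geq\mathcal B(\mu,\delta_0)=0$. As $\varphi(x)/x^2$ increases on $[0,1]$, every $\nu\in\mathcal M$ satisfies
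\begin{equation}\label{hbounds}
\frac{x^2}2=h_{\delta_0}(x)\leq h_\nu(x)\leq h_{\delta_1}(x)\leq x^2\log2.
\end{equation}

\begin{proposition}\label{basic}
The function $F$ is continuous and nonnegative, and
\begin{equation}\label{Fcomp}
F(\mu)-F(\mu')\leq\max_{[0,1]}(h_\mu-h_{\mu'}).
\end{equation}
We have $F(\kappa\nu)=0$ if and only if $\kappa\leq\kappa_*(\nu)$. The function $\kappa_*$ is continuous and takes values in $[1/2,2\log2]$.
\end{proposition}

\subsection{Systems of observations}

A \emph{system} $\cS$ on the sites $1,\ldots,N$ is a finite family of observations. Observation $a$ consists of a nonempty set $e(a)$ of sites and a channel, through which $u_{e(a)}=\prod_{i\in e(a)}u_i$ is sent. The outputs are independent given $u$. We record only the sufficient statistic $\theta_a$ and identify the channel with its law $Q_a$ under a uniform input. Thus $Q_a$ may be any centered law on $[-1,1]$, and given $u$ the variable $\theta_a$ has law $(1+\theta u_{e(a)})Q_a(d\theta)$.

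The channel is \emph{symmetric} if $Q_a$ is symmetric. To \emph{thin} it by $t$ is to replace $Q_a$ by $tQ_a+(1-t)\delta_0$. The \emph{load} of a site $i$ is the sum of the strengths $s_a$ over all $a$ with $i\in e(a)$. Set
$$Z(\cS)=\e_\sigma\prod_{a\in\cS}(1+\theta_a\sigma_{e(a)}),\qquad D(\cS)=\e\log Z(\cS),$$
and let $\la\cdot\ra_\cS$ be the posterior average. To each channel we attach the convex function
\begin{equation}\label{ha}
h_a(x)=\int(1+\theta x)\log(1+\theta x)\,dQ_a=\sum_{k\geq2}\frac{(-1)^k\int\theta^kdQ_a}{k(k-1)}\,x^k,\qquad |x|\leq1.
\end{equation}
Its $k$th coefficient is at most $s_a/(k(k-1))$ in absolute value, and $0\leq h_a\leq s_a$.

\begin{lemma}\label{insert}
\begin{itemize}
\item[$(i)$] For $a\in\cS$ and $m=\la\sigma_{e(a)}\ra_{\cS\setminus a}$, we have $D(\cS)=D(\cS\setminus a)+\e h_a(m)$ and $\e|\la\sigma_{e(a)}\ra_\cS-m|\leq\sqrt{s_a}$.
\item[$(ii)$] If all loads are at most $B$, then $\Var(\log Z(\cS))\leq(B+e^B)N$.
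\end{itemize}
\end{lemma}

\begin{proof}
For $\mathcal A\subseteq\cS$, the ratio
$$U=\frac{Z(\cS)}{Z(\cS\setminus\mathcal A)}=\Bigl\la\prod_{a\in\mathcal A}(1+\theta_a\sigma_{e(a)})\Bigr\ra_{\cS\setminus\mathcal A}$$
is the conditional density of $(\theta_a)_{a\in\mathcal A}$ given the other outputs, with respect to $Q_{\mathcal A}=\bigotimes_{a\in\mathcal A}Q_a$. For $\mathcal A=\{a\}$ we have $U=1+\theta_am$ and $\la\sigma_{e(a)}\ra_\cS-m=\theta_a(1-m^2)/U$. This proves $(i)$.

Since $y\log^2y\leq(y-1)^2$ for $y\geq0$,
\begin{equation}\label{logU}
\e\log^2U\leq\e\int(U^2-1)\,dQ_{\mathcal A}\leq\prod_{a\in\mathcal A}(1+s_a)-1.
\end{equation}
We use the Efron--Stein inequality in the form $\Var Y\leq\sum_j\e(Y-Y_j)^2$, where $Y_j$ is any function that does not depend on the $j$th variable. Applying it given $u$, with $\mathcal A=\{a\}$ in \eqref{logU}, gives $\e\Var(\log Z(\cS)\mid u)\leq\sum_as_a\leq BN$. Next let $\mathcal A$ consist of all observations containing site $i$. Then $\e[\log Z(\cS\setminus\mathcal A)\mid u]$ does not depend on $u_i$. So the same inequality, with \eqref{logU} and Jensen's inequality, gives $\Var(\e[\log Z(\cS)\mid u])\leq e^BN$.
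\end{proof}

Suppose that $\cS'$ has the same sets $e(a)$ as $\cS$ but other channels, with functions $h_a'$. Exchanging the channels one at a time and using Lemma \ref{insert}$(i)$, we get
\begin{equation}\label{comp}
D(\cS)-D(\cS')\leq\sum_a\max_{[-1,1]}(h_a-h_a').
\end{equation}

Let $\cS^\eps$ be the system obtained by also revealing each $u_i$ independently with probability $\eps$. This adds one symmetric observation of strength $\eps$ at each site, so
\begin{equation}\label{pincost}
0\leq D(\cS^\eps)-D(\cS)\leq\eps N.
\end{equation}
In the next lemma $\la\cdot\ra=\la\cdot\ra_{\cS^\eps}$ and $m_i=\la\sigma_i\ra$. Part $(i)$ is a form of Montanari's pinning lemma \cite{Mon}. Part $(ii)$ is a version of the concentration theorem of \cite{BP} in which pinning is the only perturbation. This matters for us because pinning respects gauge symmetries.

\begin{lemma}\label{pin}
\begin{itemize}
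\item[$(i)$] For every $r\geq1$,
$$\int_0^1\frac1{N^r}\sum_{i_1,\ldots,i_r}\e\bigl|\la\sigma_{i_1}\cdots\sigma_{i_r}\ra-m_{i_1}\cdots m_{i_r}\bigr|\,d\eps\leq\frac r{\sqrt N}.$$
\item[$(ii)$] Fix $k\geq2$ and $B$. Uniformly over sets of sites $V$ and systems with loads at most $B$,
$$\lim_{N\to\infty}\int_0^{1/2}\Var\Bigl(\frac1N\sum_{i\in V}m_i^k\Bigr)d\eps=0.$$
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $f:\Sigma_N\to[-1,1]$. Revealing an unrevealed site $j$ increases the mean of $\la f\ra^2$ by the mean of $\Cov(f,\sigma_j)^2/\Var(\sigma_j)$. Here the covariance and variance are posterior ones, and $0/0=0$. The covariance vanishes if $j$ is already revealed. Hence
$$\frac d{d\eps}\e\la f\ra^2\geq\sum_j\e\Cov(f,\sigma_j)^2.$$
Integrating and using the Cauchy--Schwarz inequality gives $\int_0^1N^{-1}\sum_j\e|\la f\sigma_j\ra-\la f\ra m_j|\,d\eps\leq N^{-1/2}$. Take $f=\sigma_{i_1}\cdots\sigma_{i_{r-1}}$ and use induction on $r$.

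$(ii)$ Take a centered law $Q^0$ on $[-1/2,1/2]$, and let $h$ be its function \eqref{ha}. Then $|h'|\leq1$. Let $\delta=N^{-1/3}\leq1/2$. For the sites $i\in V$ in turn, append to $\cS^\eps$ an observation $\theta_i$ of $u_i$ through $Q^0$ thinned by $\delta$. Let $m_i'$ be the posterior mean of $u_i$ just before $\theta_i$ is appended, and let $\cS'$ be the final system. Then
$$\log Z(\cS')-\log Z(\cS^\eps)=\sum_{i\in V}\log(1+\theta_im_i')=\delta\sum_{i\in V}h(m_i')+\mathcal E,$$
where $\mathcal E$ is a sum of martingale differences. By \eqref{logU}, $\e\mathcal E^2\leq\delta N$. So Lemma \ref{insert}$(ii)$ shows that $N^{-1}\sum_{i\in V}h(m_i')$ has variance at most $K/(\delta^2N)$.

Let $v_i(\eps)=\e m_i^2$, a nondecreasing function with values in $[0,1]$. The appended observations can be simulated from the values of $u$ on an independent random set of density $\delta$. Therefore
$$\e(m_i'-m_i)^2=\e(m_i')^2-\e m_i^2\leq v_i(\eps+\delta)-v_i(\eps).$$
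The integral of the right side over $[0,1/2]$ is at most $\delta$. We conclude that
\begin{equation}\label{varh}
\int_0^{1/2}\Var\Bigl(\frac1N\sum_{i\in V}h(m_i)\Bigr)d\eps\leq\frac K{\delta^2N}+2\delta\leq KN^{-1/3}.
\end{equation}

Let $\zeta$ equal $1/2$ with probability $1/3$ and $-1/4$ with probability $2/3$, and let $g$ be the function \eqref{ha} of its law. Since $\e\zeta^k\neq0$, we have $g^{(k)}(0)\neq0$. Taking for $Q^0$ the law of $r\zeta$, we see that \eqref{varh} holds for $h(x)=g(rx)$ whenever $0\leq r\leq1$. As $r\downarrow0$,
$$r^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kjg(jrx)\longrightarrow g^{(k)}(0)\,x^k$$
uniformly on $[-1,1]$. Letting first $N\to\infty$ and then $r\downarrow0$ proves $(ii)$.
\end{proof}

We next set up an interpolation. Let $\cS_0,\cS_1$ be systems with bounded loads and $\max_as_a\to0$. Let $\cS_t$ be the union of $\cS_0$ thinned by $1-t$ and $\cS_1$ thinned by $t$. By Lemma \ref{insert}$(i)$, $D$ is affine in the thinning parameter of each observation. Writing $\la\cdot\ra$ for the posterior of $\cS_t^\eps$, we get
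\begin{equation}\label{deriv}
\frac1N\frac d{dt}D(\cS_t^\eps)=\frac1N\sum_{a\in\cS_1}\e h_a(\la\sigma_{e(a)}\ra)-\frac1N\sum_{a\in\cS_0}\e h_a(\la\sigma_{e(a)}\ra)+o(1),
\end{equation}
uniformly in $t$ and $\eps$. Indeed, the formula is exact if $a$ is omitted from the posterior in the term indexed by $a$. By Lemma \ref{insert}$(i)$, putting it back changes that term by at most
$$s_a\sum_{k\geq2}\frac{\min(2,k\sqrt{s_a})}{k(k-1)}=o(s_a).$$

Below, $\approx$ denotes equality up to an error whose absolute value has integral $o(1)$ over $\eps\in[0,1/2]$, uniformly in $t$. In each of our interpolations $\cS_t$ is invariant under a transitive group of permutations of the sites. So $q_k=\e m_i^k$ does not depend on $i$. If $V_1,\ldots,V_p$ are sets of at least $N/p$ sites, the two parts of Lemma \ref{pin} give, for each $k\geq2$,
\begin{equation}\label{factor}
\frac1{|V_1|\cdots|V_p|}\sum_{e\in V_1\times\cdots\times V_p}\e\la\sigma_e\ra^k\approx\e\prod_{j=1}^p\Bigl(\frac1{|V_j|}\sum_{i\in V_j}m_i^k\Bigr)\approx q_k^p.
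\end{equation}
The same holds for the average over $E_N$, since a fraction $O(1/N)$ of all $p$-tuples have a repeated coordinate.

\subsection{Proof of Theorem \ref{free}}

Let $\mathcal T$ be the system that observes each $e\in E_N$ through the off-diagonal channel $Q$. Then $Z^\circ=Z(\mathcal T)$ and all loads equal $p\kappa_N$, so the variance bound is Lemma \ref{insert}$(ii)$. We compute the mean in four steps.

\smallskip\noindent{\bf Step 1: Symmetrization.}
Let $\mathcal T^{\rm sym}$ be obtained from $\mathcal T$ by replacing $Q$ with the average of $Q$ and its reflection. This preserves the strength and the type. We claim that
\begin{equation}\label{sym}
D(\mathcal T)=D(\mathcal T^{\rm sym})+o(N).
\end{equation}
Deleting fewer than $p$ sites and their observations changes both sides by $O(1)$, by Lemma \ref{insert}$(i)$. So we may assume that the sites split into $p$ blocks $V_1,\ldots,V_p$ of equal size. Let $\mathcal P$ be the system with $p^p$ observations of each $e\in V_1\times\cdots\times V_p$, all through $Q$ thinned by $1/p!$. Note that $(N/p)^pp^p/p!=(1+o(1))n$. Put
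$$b_k=\frac nN\,\frac{(-1)^k\int\theta^kdQ}{k(k-1)},\qquad |b_k|\leq\frac{\kappa_N}{k(k-1)}.$$
The three systems are invariant under the permutations that preserve the partition into blocks, and these act transitively. Consider an interpolation between any two of them. By \eqref{factor}, the normalized sum in \eqref{deriv} over $\mathcal T$ or over $\mathcal P$ is $\approx\sum_kb_kq_k^p$, and the one over $\mathcal T^{\rm sym}$ is $\approx\sum_{k\text{ even}}b_kq_k^p$. In particular, \eqref{deriv} is $\approx0$ along the interpolation from $\mathcal T$ to $\mathcal P$.

Now interpolate from $\mathcal P$ to $\mathcal T^{\rm sym}$. Let $\omega\in\Sigma_N$ equal $-1$ on $V_1\cup V_2$ and $1$ elsewhere, and consider the map
$$u_i\mapsto\omega_iu_i,\qquad\theta_a\mapsto\omega_{e(a)}\theta_a.$$
Every observation of $\cS_t^\eps$ has $\omega_{e(a)}=1$ or a symmetric channel. So the map preserves the joint law of the spike and the outputs. It sends $m_i$ to $\omega_im_i$. Taking $i\in V_1$, we see that $q_k=0$ for odd $k$. Thus \eqref{deriv} is $\approx0$ along this interpolation too.

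Integrate in $t$, average over $\eps\in[0,\eps_1]$, and use \eqref{pincost}. This gives $|D(\mathcal T)-D(\mathcal T^{\rm sym})|\leq\eps_1N+o(N)$ for every $\eps_1\in(0,1/2)$, which proves \eqref{sym}.

\smallskip\noindent{\bf Step 2: Reduction to a sparse model.}
Let $\mu$ be a nonzero measure with finite support in $(0,1)$, and put $c=\int r^{-2}\mu(dr)$. Let $Q^0$ be the symmetric law under which $|\theta|$ has distribution $c^{-1}r^{-2}\mu(dr)$. For large $N$, let $\cC_N=\cC_N(\mu)$ observe each $e\in E_N$ through $Q^0$ thinned by $t_N=cN/n$. Steps 3 and 4 will show that
\begin{equation}\label{sparse}
\lim_{N\to\infty}\frac1ND(\cC_N(\mu))=F(\mu).
\end{equation}
This implies the theorem. Indeed, put $\mu_N=\kappa_N\nu_N$. The functions \eqref{ha} of $\mathcal T^{\rm sym}$ and $\cC_N(\mu)$ are $(N/n)h_{\mu_N}$ and $(N/n)h_\mu$. So \eqref{comp}, \eqref{sym} and \eqref{sparse} give
$$\Bigl|\frac1ND(\mathcal T)-F(\mu_N)\Bigr|\leq\|h_{\mu_N}-h_\mu\|_\infty+|F(\mu)-F(\mu_N)|+o(1).$$
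Every subsequence has a further subsequence along which $\mu_N$ converges. Letting $\mu$ approach its limit makes the right side arbitrarily small.

Up to the form of the functional and details of the ensemble, \eqref{sparse} is a case of the formula of \cite{CKPZ}. With the lemmas above its proof is short, so we include it. As in \cite{CKPZ}, it combines an interpolation of Guerra's type \cite{Gu} with the Aizenman--Sims--Starr scheme \cite{ASS}.

We first rewrite the functional. Consider a single site with $L$ symmetric observations. Its partition function is
$$U=\frac12\prod_{j\leq L}(1+\theta_j)+\frac12\prod_{j\leq L}(1-\theta_j).$$
By symmetry we may compute $D$ given that the spin is $1$. Then $\log U=\sum_j\log(1+\theta_j)+\log(1+Y)-\log2$, where $Y=\prod_j(1-\theta_j)/(1+\theta_j)$ satisfies
$$\e Y^{1/2+iz}=\prod_{j\leq L}\int(1+\theta)^{1/2-iz}(1-\theta)^{1/2+iz}\,dQ_j=\prod_{j\leq L}\Bigl(1-\int\psi_z\,dQ_j\Bigr).$$
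Mellin inversion of $\int_0^\infty y^{-s-1}\log(1+y)\,dy=\pi/(s\sin\pi s)$ along the line $\operatorname{Re}s=1/2$ gives
$$\log(1+y)=\int_{\mathbb R}\frac{y^{1/2+iz}}{(1+2iz)\cosh\pi z}\,dz.$$
The case $y=1$ shows that $\int w=\log2$. Taking expectations and real parts, we obtain
\begin{equation}\label{single}
D=\sum_{j\leq L}\int\varphi\,dQ_j+\int_{\mathbb R}\Bigl(\prod_{j\leq L}\Bigl(1-\int\psi_z\,dQ_j\Bigr)-1\Bigr)w(z)\,dz.
\end{equation}
Note that $D$ is also the mean of $U\log U$ under $\bigotimes_jQ_j$.

For $\alpha\in\mathcal M$, let $Q^\alpha$ be the law of $\vartheta M_{p-1}$, where $\vartheta\sim Q^0$ is independent of $M_{p-1}$. Let $\Psi(\alpha)$ be the mean of $U\log U$ when $L$ is Poisson with mean $pc$ and the $\theta_j$ are i.i.d.\ with law $Q^\alpha$. Averaging \eqref{single} over $L$ shows that $\Psi(\alpha)$ is the sum of the first two terms in \eqref{bethe}. That is,
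\begin{equation}\label{psi}
\mathcal B(\mu,\alpha)=\Psi(\alpha)-(p-1)\e h_\mu(M_p).
\end{equation}

\smallskip\noindent{\bf Step 3: Lower bound.}
Fix $\alpha$. Let $\cS_1=\cC_N$, and let $\cS_0$ consist of $\binom{N-1}{p-1}$ observations of each single site through $Q^\alpha$ thinned by $t_N$. Since $\binom{N-1}{p-1}t_N=pc$, formula \eqref{single} gives $D(\cS_0)/N\to\Psi(\alpha)$. Write $h_\mu(x)=\sum_{k\text{ even}}b_kx^k$, where $b_k\geq0$, and let $r_k=\int x^kd\alpha$. By \eqref{deriv} and \eqref{factor},
$$\frac1N\frac d{dt}D(\cS_t^\eps)\approx\sum_{k\text{ even}}b_k\bigl(q_k^p-pq_kr_k^{p-1}\bigr)\geq-(p-1)\sum_{k\text{ even}}b_kr_k^p=-(p-1)\e h_\mu(M_p).$$
The inequality holds because $q_k,r_k\geq0$ and $x^p$ is convex on $[0,\infty)$. Integrate in $t$ and remove the pinning as in Step 1. By \eqref{psi}, $\liminf_ND(\cC_N)/N\geq\mathcal B(\mu,\alpha)$.

\smallskip\noindent{\bf Step 4: Upper bound.}
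Let $\mathcal D$ be the system on $N$ sites defined like $\cC_N$, but with $t_{N+1}$ in place of $t_N$. In this step $\la\cdot\ra$ and $m_i$ refer to $\mathcal D^\eps$, and $\alpha_N$ is the random empirical law of $|m_1|,\ldots,|m_N|$.

First raise the thinning parameter from $t_{N+1}$ to $t_N$. The function \eqref{ha} of $Q^0$ is $h_\mu/c$. So the derivative of $D$ in this parameter is the sum over $e$ of the means of $h_\mu/c$, evaluated at the posterior mean of $u_e$ given the other observations. By convexity of $h_\mu$ and the conditional Jensen inequality, this derivative is nondecreasing. Also $n(t_N-t_{N+1})=c(p-1)$. Using Lemmas \ref{insert}$(i)$ and \ref{pin}$(i)$, we obtain
\begin{equation}\label{edges}
D(\cC_N^\eps)-D(\mathcal D^\eps)\geq\frac{p-1}n\sum_{e\in E_N}\e h_\mu(\la\sigma_e\ra)-o(1)\approx(p-1)\,\e\int h_\mu(x_1\cdots x_p)\,d\alpha_N^{\otimes p}.
\end{equation}

Next, $\cC_{N+1}^\eps$ arises from $\mathcal D^\eps$ by adding a site, the observations containing it, and its pinning. The pinning adds at most $\eps$ to $D$. By the description of the conditional density in the proof of Lemma \ref{insert},
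$$D(\cC_{N+1}^\eps)-D(\mathcal D^\eps)\leq\eps+\e\tilde U\log\tilde U,\qquad\tilde U=\frac12\sum_{\pm}\Bigl\la\prod_{j\leq L}(1\pm\vartheta_j\sigma_{f_j})\Bigr\ra.$$
Here $L$ is binomial with $\binom N{p-1}$ trials and mean $pc$, the $f_j$ are distinct uniformly chosen sets of $p-1$ sites, and the $\vartheta_j$ are i.i.d.\ with law $Q^0$. All of these are independent of $\la\cdot\ra$. We have $|\tilde U\log\tilde U|\leq4^L$, and $L$ has bounded exponential moments of every order. So, at a cost $o(1)$, we may take $L$ Poisson and draw the $(p-1)L$ sites independently.

For fixed $L$, expand the product and apply Lemma \ref{pin}$(i)$. Since $y\log y$ is uniformly continuous on $[0,2^L]$, we may replace each $\sigma_i$ by $m_i$. The signs of the $m_i$ are absorbed by the symmetric variables $\vartheta_j$. Dominated convergence in $L$ gives $\e\tilde U\log\tilde U\approx\e\Psi(\alpha_N)$.

Subtract \eqref{edges} and use \eqref{psi}. Up to an error that is $\approx0$,
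$$D(\cC_{N+1}^\eps)-D(\cC_N^\eps)\leq\eps+\e\mathcal B(\mu,\alpha_N)\leq\eps+F(\mu).$$
Average over $\eps\in[0,\eps_1]$ and sum over $N$. With \eqref{pincost}, this gives $\limsup_ND(\cC_N)/N\leq F(\mu)+\eps_1$. Letting $\eps_1\downarrow0$ proves \eqref{sparse}, and hence Theorem \ref{free}.\qed

\subsection{Proof of Proposition \ref{basic} and Theorem \ref{extremal}}

The \emph{erasure model} with parameter $\kappa$ reveals each $u_e$, $e\in E_N$, independently with probability $\kappa N/n$, and reveals nothing else. It has $\kappa_N=\kappa$ and $\nu_N=\delta_1$.

\begin{proof}[\bf Proof of Proposition \ref{basic}]
We have already seen that $F$ is continuous and nonnegative. For nonzero measures with finite support in $(0,1)$, inequality \eqref{Fcomp} follows from \eqref{comp} and \eqref{sparse}. It extends to all finite measures by continuity. In particular $\kappa\mapsto F(\kappa\nu)$ is continuous and nondecreasing, and so it vanishes exactly for $\kappa\leq\kappa_*(\nu)$. By \eqref{hbounds} and \eqref{Fcomp},
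\begin{equation}\label{order}
\kappa_*(\delta_1)\leq\kappa_*(\nu)\leq\kappa_*(\delta_0).
\end{equation}
Since $\int w=\log2$, we have $\mathcal B(\kappa\nu,\delta_1)\geq-\log2+\kappa/2$. Hence $\kappa_*\leq2\log2$. In the erasure model with $\kappa<1/2$, the bounds \eqref{moment} with $\eps=2$ and \eqref{subg} give $\e\log Z\leq\log\e Z\leq K$. So $F(\kappa\delta_1)=0$ by Theorem \ref{free}, and $\kappa_*\geq1/2$.

Finally, let $\eta>0$. If $\nu'$ is close enough to $\nu$, then $h_{\nu'}\leq(1+\eta)h_\nu$ and $h_\nu\leq(1+\eta)h_{\nu'}$. This is because $h_\nu(x)/x^2$ is at least $1/2$ and is continuous in $\nu$ in the uniform norm. By \eqref{Fcomp}, $\kappa_*(\nu)$ and $\kappa_*(\nu')$ are then within a factor $1+\eta$ of each other.
\end{proof}

This completes the proof of Theorem \ref{main}, which we may now use.

\begin{proof}[\bf Proof of Theorem \ref{extremal}]
Continuity and \eqref{order} were just proved. We identify the two endpoints. In the erasure model, $\bar T$ is a random $p$-XORSAT system with a binomial number $L$ of equations, of mean $\kappa N$. Evaluated at such a system, $Z$ equals $0$ if there is no solution, and $2^{L-\text{rank}}\geq1$ otherwise. So $d_{TV}(T,\bar T)$ is exactly the probability that $\bar T$ has no solution, and Theorem \ref{main} gives $\kappa_*(\delta_1)=c_p$.

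In the Gaussian model, \eqref{gaussfacts} in the Appendix states that $\kappa_N\to\beta^2/2$, $\nu_N\to\delta_0$ and $d_{TV}(W,\bar T)\to0$. By Theorem \ref{main}, $W$ and $T$ are indistinguishable if $\beta^2/2<\kappa_*(\delta_0)$ and distinguishable if $\beta^2/2>\kappa_*(\delta_0)$. Comparison with \cite[Theorem 1]{Chen} gives $\kappa_*(\delta_0)=\beta_p^2/2$.

We turn to the strict inequality. Let $\kappa_0=\kappa_*(\delta_0)$. For $\mu=\kappa\delta_0$, the functional \eqref{bethe} depends on $\alpha$ only through $q=\int x^2d\alpha$. It equals
$$b(\kappa,q)=g(p\kappa q^{p-1})-\frac{p-1}2\kappa q^p,\qquad g(r)=\frac r2+\int_{\mathbb R}\bigl(e^{-r(1+4z^2)/2}-1\bigr)w(z)\,dz.$$
Since $\int dz/\cosh\pi z=1$ and $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, we have $g(r)\leq Kr^2$. As $2(p-1)>p$, there is $q_0>0$ such that $b(\kappa,q)\leq0$ whenever $q\leq q_0$ and $\kappa\leq2$. A limit point $q_1$ of maximizers as $\kappa\downarrow\kappa_0$ therefore satisfies $q_1\geq q_0$ and $b(\kappa_0,q_1)=0$. For $0<\eta\leq1$, take $\kappa=(1+\eta)\kappa_0$ and $q=(1+\eta)^{-1/(p-1)}q_1$. This leaves the argument of $g$ unchanged. So, for some $c>0$,
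$$F\bigl((1+\eta)\kappa_0\delta_0\bigr)\geq\frac{p-1}2\kappa_0q_1^p\bigl(1-(1+\eta)^{-1/(p-1)}\bigr)\geq c\eta.$$
If $\nu\neq\delta_0$, then $v=\frac1{12}\int r^2d\nu$ is positive, and
$$h_\nu(x)\geq\frac{x^2}2+vx^4\geq(1+\eta)\frac{x^2}2-\frac{\eta^2}{16v}.$$
By \eqref{Fcomp}, $F(\kappa_0\nu)\geq c\eta-\kappa_0\eta^2/(16v)$, which is positive for small $\eta$. Hence $\kappa_*(\nu)<\kappa_0$.

Since $\mathcal M$ is compact and $\delta_0$ is the unique maximizer of the continuous function $\kappa_*$, we have $\kappa_*(\nu_N)\to\kappa_0$ if and only if $\nu_N\to\delta_0$. This is the Lindeberg condition.
\end{proof}

\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

Here we compute the strength $s$ and the type $\nu$ of the additive channel with densities $f_\pm(y)=f(y\mp\lambda)$, as $\lambda\downarrow0$. For this channel,
\begin{equation}\label{addform}
\theta^2dQ=\frac{(f_+-f_-)^2}{2(f_++f_-)}\,dy=\frac12\bigl(\sqrt{f_+}-\sqrt{f_-}\bigr)^2\bigl(1+\sqrt{1-\theta^2}\bigr)\,dy.
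\end{equation}

\begin{lemma}\label{types}
For the densities in Corollary \ref{additive}, the following hold as $\lambda\downarrow0$. In case $(a)$, $s\sim J\lambda^2$ and $\nu\to\delta_0$. In case $(b)$, $s\sim\lambda^2\log(1/\lambda)$ and $\nu\to\delta_0$. In case $(c)$, $s\sim J_a\lambda^a$ and $\nu\to\nu^{(a)}$.
\end{lemma}

\begin{proof}
Let $\phi$ be continuous on $[0,1]$. In case $(a)$, $\lambda^{-2}(\sqrt{f_+}-\sqrt{f_-})^2$ converges in $L^1$ to $4((\sqrt f)')^2$. This limit vanishes almost everywhere on $\{f=0\}$, while $\theta\to0$ pointwise on $\{f>0\}$. So \eqref{addform} gives $\lambda^{-2}\int\phi(|\theta|)\theta^2dQ\to J\phi(0)$.

For the Gamma density of shape $a$ and $y\geq2\lambda$, we have
$$\theta=\tanh\bigl(\lambda-(a-1)\artanh(\lambda/y)\bigr),\qquad \theta^2dQ\leq K\lambda^2(1+y^{-2})f(y)\,dy.$$
Let $A\geq2$. If $a<2$, the region $y\geq A\lambda$ contributes at most $K(\lambda^{2-a}+A^{a-2})$ to $\lambda^{-a}s$. On the rest put $y=\lambda x$. Then $\lambda^{1-a}f_\pm(\lambda x)$ increases to $g_\pm(x)$ as $\lambda\downarrow0$, and $g_\pm$ is integrable on $[-1,A]$. Use dominated convergence and then let $A\to\infty$. This shows that $\lambda^{-a}\int\phi(|\theta|)\theta^2dQ$ converges to \eqref{gammatype}.

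If $a=2$, the regions $y\leq A\lambda$ and $y\geq1/A$ contribute $O(\lambda^2)$ to $s$ for fixed $A$. Between them, $|\theta|=O(1/A)$ and $\theta^2dQ=(1+O(1/A))\lambda^2\,dy/y$. Letting $\lambda\downarrow0$ and then $A\to\infty$ proves case $(b)$.
\end{proof}

Now consider the Gaussian model. If $e$ has $k_e$ distinct rearrangements, then $W_e$ has variance $2/(Nk_e)$. After rescaling the entries, the $W_e$ are i.i.d.\ standard normal and
$$T_e=W_e+\lambda_eu_e,\qquad \lambda_e^2=\frac{\beta^2k_e}{2N^{p-1}}.$$
We have $k_e\leq p!$, with equality on $E_N$. Adding noise cannot increase the strength of a channel, so $s_e\leq s_N$. The density of $\bar T_e$ with respect to $W_e$ has second moment $\cosh\lambda_e^2$. Hence $4d_{TV}(W,\bar T)^2\leq\prod_e\cosh\lambda_e^2-1\leq KN^{2-p}$. Together with Lemma \ref{types}, this gives
\begin{equation}\label{gaussfacts}
\kappa_N\to\frac{\beta^2}2,\qquad\nu_N\to\delta_0,\qquad d_{TV}(W,\bar T)\leq KN^{1-p/2}.
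\end{equation}

\begin{proof}[\bf Proof of Corollary \ref{additive}]
We have $\kappa_N\sim N^{p-1}s_N/p!$. By Lemma \ref{types} and Theorem \ref{extremal}, the ratio $\kappa_N/\kappa_*(\nu_N)$ converges to $t^2$ in cases $(a)$ and $(b)$, and to $t^a$ in case $(c)$. Now apply Theorem \ref{main}. For $a=1$, formula \eqref{gammatype} gives $J_1=1$ and $\nu^{(1)}=\delta_1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{gauss}]
The upper bound follows from Theorems \ref{main} and \ref{extremal} and from \eqref{gaussfacts}. For the lower bound we use the rescaled entries. If $p$ is even, then $u_e=1$ for each of the $\binom N{p/2}$ indices $e=(i_1,i_1,\ldots,i_{p/2},i_{p/2})$ with $i_1<\cdots<i_{p/2}$. The normalized sum of these entries is standard normal for $W$. For $T$ it is shifted by a constant of order $N^{p/4}N^{-(p-1)/2}=N^{-\gamma_p}$, which gives the bound.

If $p$ is odd, consider the sum of the squares of the off-diagonal entries. For $W$ it is chi-square with $n$ degrees of freedom. For $T$ it is noncentral chi-square with parameter $\Lambda=\sum_{e\in E_N}\lambda_e^2\sim\beta^2N/2$. At $z=n^{-1/2}$, the two characteristic functions differ in absolute value by
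$$(1+4z^2)^{-n/4}\bigl|e^{iz\Lambda/(1-2iz)}-1\bigr|\sim\frac{\Lambda}{e\sqrt n}.$$
This is of order $N^{1-p/2}=N^{-\gamma_p}$, and it is at most $2d_{TV}(W,T)$.
\end{proof}

\end{document}
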